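# Lower bounds for the adjoint error in optimal control problems with state and control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the a-posteriori bound of Rösch and Wachsmuth for elliptic problems with control and state constraints extends to the adjoint state. In two dimensions we construct problems with smooth data, a Slater point and a unique multiplier whose finite element adjoints converge more slowly than any prescribed rate. A single problem does so on all shape-regular meshes obtained from a given coarse mesh by $L$ generations of bisection, provided the mesh size is at most $L^{-2}$. Without this proviso the error is still at least a fixed power of $1/L$. Controls and states converge algebraically under uniform refinement. In two and three dimensions we then consider a nondegenerate spherical active set with a square integrable multiplier and a control that is inactive on a surrounding shell. There the adjoint error is at most $c|\log\eta|^{-3/2}$ when the primal bound $\eta$ is small. No deterministic adaptive method that reads the desired state through cell moments and point values improves the exponent $3/2$.

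**Mathematics Subject Classification** Primary 65N15; Secondary 49M25 · 65N30 · 65N50

## 1 Introduction

The problem studied here is to minimize

$$J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

under the conditions

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

$$u_a\le u\le u_b,\qquad y_a\le y\le y_b\quad\text{in }\Omega. \tag{1.3}$$

We write $U_{ad}$ for the set of controls between $u_a$ and $u_b$. All problems in this paper satisfy the following assumption.

**Assumption 1** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a convex polytope, $\alpha>0$ and $u_a<u_b$ are constants, and $y_a,y_b,y_d\in C^\infty(\bar\Omega)$. Some $\hat u\in U_{ad}\cap C^1(\bar\Omega)$ has a state $\hat y$ with $y_a+\tau\le\hat y\le y_b-\tau$, where $\tau>0$.

A-priori estimates for the discrete control and state were proved in [7,14]. Early a-posteriori estimators such as [3,11] contain the unknown exact solution or its multipliers. Rösch and Wachsmuth [17] obtained a computable bound $\eta$ for control and state by an argument that avoids the exact dual variables; see also the later work [16]. Their stated reason for avoiding these variables is that the control error does not dominate the dual errors.

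Without control constraints the adjoint state is $\bar p=-\alpha\bar u$, so the question of its accuracy belongs to problems with both kinds of constraints. For mixed constraints, separation of the active sets is known to give stable dual variables [1]. Limits of discrete optimality systems under weak assumptions are studied in [5]. In the second numerical example of [17], however, a state constraint is reported to be active inside the active set of a control constraint. We study such overlaps when the multiplier is unique, so that the adjoint error is unambiguous.

Our main result is Theorem 3.5. Let $n=2$, and fix a coarse mesh, a shape-regularity constant, a polynomial degree $l$, and any sequence $\lambda_L\to0$. We construct one problem such that, for large $L$, *every* mesh reached within $L$ generations of bisection satisfies

$$\|\bar p_h-\bar p\|_{L^2(\Omega)}\ge\lambda_L\quad\text{if }h\le L^{-2},\qquad \|\bar p_h-\bar p\|_{L^2(\Omega)}\ge cL^{-2l-8}\quad\text{in any case}.$$

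The mesh may be strongly graded, and it may be chosen with knowledge of the exact solution. It follows that no function of $\eta$ that tends to zero bounds the adjoint error for the whole class. We know of no earlier lower bound for the dual error that holds simultaneously on all adaptive refinements.

For a spherical active set, under Assumption 2 below, we determine the best possible exponent. Theorem 4.2 bounds the adjoint error by $c|\log\eta|^{-3/2}$, and uniform refinement with $N$ cells achieves $c(\log N)^{-3/2}$. By Theorem 5.2, no estimator or deterministic adaptive method based on cell moments and point values of $y_d$ has a larger exponent. This is so even if all four bounds in (1.3) are constants.

Logarithmic instability is familiar from inverse problems [12,15]. It underlies Sects. 4 and 5, because the control reveals the potential of the multiplier only where the control constraints are inactive. Theorem 3.5 needs an additional mechanism, since a well-chosen mesh could benefit from an instability. We use a maximum principle to keep the discrete multiplier away from the points that carry the exact one.

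Section 2 fixes the setting. The lower bound for all refined meshes is proved in Sect. 3, the a-posteriori estimate in Sect. 4, and its optimality in Sect. 5.

## 2 Optimality system and discretization

### 2.1 The continuous problem

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. We write $\|\cdot\|_B$, $\|\cdot\|_\infty$ and $\|\cdot\|_M$ for the norms of $L^2(B)$, of $L^\infty(\Omega)$ and of measures. Generic positive constants $c$ do not depend on the mesh. Put $A=-\Delta+I$ and $a(y,v)=(\nabla y,\nabla v)+(y,v)$.

The solution operator $S$ of (1.2) maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\subset C^{1/2}(\bar\Omega)$. It extends to measures by transposition, with $\|S\nu\|+\|\nabla S\nu\|_{L^1(\Omega)}\le c\|\nu\|_M$. Its kernel $G$ is positive.

Let $\Pi$ be the projection onto $[u_a,u_b]$. A feasible pair $(\bar y,\bar u)$ is the solution if there are measures $\bar\mu_a,\bar\mu_b\ge0$ with

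$$\bar p=S(\bar y-y_d+\bar\mu_b-\bar\mu_a),\quad \langle\bar\mu_a,\bar y-y_a\rangle=\langle\bar\mu_b,\bar y-y_b\rangle=0,\quad \bar u=\Pi(-\bar p/\alpha). \tag{2.1}$$

In the presence of a Slater point these conditions are also necessary [6]. The next lemma serves to verify our examples.

**Lemma 2.1** *Let a feasible pair satisfy (2.1), with $\bar u\in C^1(\bar\Omega)$ and $\bar y>y_a$ on $\bar\Omega$. Suppose that $K=\{x\in\bar\Omega:\bar y=y_b\}$ lies in $\Omega$ and has measure zero, and that every component of $\Omega\setminus K$ meets $\mathcal I=\{u_a<\bar u<u_b\}$. Then there is a Slater point as in Assumption 1, and $\bar p,\bar\mu_a,\bar\mu_b$ are unique.*

*Proof* Take a nonzero $\varphi\ge0$ in $C_c^\infty(\Omega\cap\mathcal I)$. Since $S\varphi>0$ in $\Omega$, the control $\bar u-t\varphi$ is a Slater point for small $t>0$.

Every solution of (2.1) has $\bar\mu_a=0$. If $\nu$ is the difference of two multipliers $\bar\mu_b$, then $S\nu$ vanishes on $\mathcal I$ and is real analytic in $\Omega\setminus K$. Hence $S\nu=0$ almost everywhere, and $\nu=AS\nu=0$. □

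### 2.2 Discretization

We use the discretization of [17]. A mesh $\mathcal T_h$ is conforming and simplicial, with cell diameters $h_T$ and $h=\max h_T$. Every cell contains a ball of diameter $h_T/R$, where $R$ is fixed. The space $\tilde V_h$ consists of the continuous piecewise polynomials of fixed degree $l\ge1$. Its Lagrange interpolation operator is $I_h$, and $V_h=\tilde V_h\cap H^1_0(\Omega)$. The control space $U_h$ is $L^2(\Omega)$, the piecewise constants, or the continuous piecewise linear functions.

Define $S_h\nu\in V_h$ by $a(S_h\nu,v)=\langle\nu,v\rangle$ for all $v\in V_h$. The discrete problem minimizes $J(S_hu_h,u_h)$ over $U_h\cap U_{ad}$, with the state constraints imposed at the vertices.

By a *discrete solution* we mean an optimal pair $(\bar y_h,\bar u_h)$ together with any associated dual variables. These are nonnegative measures $\bar\mu_{a,h},\bar\mu_{b,h}$, carried by the vertices where the respective bound is attained, and a function $\bar p_h$ with

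$$\bar p_h=S_h(\bar y_h-y_d+\bar\mu_{b,h}-\bar\mu_{a,h}),\qquad(\alpha\bar u_h+\bar p_h,u_h-\bar u_h)\ge0\quad\forall u_h\in U_h\cap U_{ad}. \tag{2.2}$$

### 2.3 The primal error

Set $y^h=S\bar u_h$, $p^h=S(\bar y_h-y_d+\bar\mu_{b,h}-\bar\mu_{a,h})$ and $u^h=\Pi(-\bar p_h/\alpha)$. Let $e_h$ be the sum of $\|y^h-\bar y_h\|_\infty$ and the largest violation of the state constraints by $\bar y_h$ in $\bar\Omega$. The indicator of [17, (3.8)] can be written as

$$\eta_{vi}^2=\begin{cases}0&\text{where }\bar u_h=u^h,\\ (\alpha\bar u_h+\bar p_h)(\bar u_h-u^h)&\text{where }u_a<\bar u_h<u_b,\\ \alpha^{-1}(\alpha\bar u_h+\bar p_h)^2&\text{elsewhere.}\end{cases}$$

**Theorem 2.2** (Rösch and Wachsmuth) *Every discrete solution satisfies $\|\bar u_h-\bar u\|\le c\eta$, where*

$$\eta^2=\big(1+\|\bar p_h\|+\|\bar\mu_{a,h}\|_M+\|\bar\mu_{b,h}\|_M\big)e_h+e_h^2+\|p^h-\bar p_h\|^2+\|\eta_{vi}\|^2 .$$

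This is [17, Theorem 3.14] with the weights estimated from above. Residual bounds for $\|y^h-\bar y_h\|_\infty$ and $\|p^h-\bar p_h\|$ are given in [17, Sect. 3.5]. Since $\eta_{vi}^2\ge\alpha|\bar u_h-u^h|^2$, we have

$$\varepsilon_h:=\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|_\infty+\|\bar p_h-p^h\|+\|\bar u_h-u^h\|\le c\eta. \tag{2.3}$$

The following algebraic rate is not optimal, but it suffices here.

**Lemma 2.3** *On quasi-uniform meshes with small $h$, discrete solutions exist and satisfy $\varepsilon_h\le ch^{1/4}$. If $U_h=L^2(\Omega)$, then also $\eta\le ch^{1/4}$.*

*Proof* Standard estimates [4] and transposition give

$$\|(S-S_h)f\|_\infty\le ch^{1/2}\|f\|,\qquad\|(S-S_h)\nu\|\le ch^{1/2}\|\nu\|_M. \tag{2.4}$$

According to the choice of $U_h$, let $\pi_h$ be the identity, the cellwise mean, or the quasi-interpolation by means over vertex patches. It maps $U_{ad}$ into $U_h\cap U_{ad}$, and $\|v-\pi_hv\|^2\le ch\|\nabla v\|_{L^1(\Omega)}$ for $v\in U_{ad}\cap W^{1,1}(\Omega)$.

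For small $h$, the control $\pi_h\hat u$ is a discrete Slater point with margin $\tau/2$. So discrete solutions exist, and inserting $\pi_h\hat u$ in (2.2) gives $\|\bar\mu_{a,h}\|_M+\|\bar\mu_{b,h}\|_M\le c$. By (2.4) and the Hölder continuity of $y^h$, we obtain $e_h+\|p^h-\bar p_h\|\le ch^{1/2}$. This proves the second claim, since $\eta_{vi}=0$ in that case.

Let $p\in\{p^h,\bar p\}$ and $v=\Pi(-p/\alpha)$. Adding $(\alpha v+p,\bar u_h-v)\ge0$ to (2.2) with $u_h=\pi_hv$ yields

$$\alpha\|\bar u_h-v\|^2\le(p-p^h,\bar u_h-v)+ch^{1/2}.$$

The choice $p=p^h$ gives $\|\bar u_h-u^h\|\le ch^{1/4}$. For $p=\bar p$, the first term on the right equals

$$(\bar y-\bar y_h,y^h-\bar y)+\langle\bar\mu_b-\bar\mu_a,y^h-\bar y\rangle+\langle\bar\mu_{b,h}-\bar\mu_{a,h},\bar y-y^h\rangle.$$

Each summand is at most $ce_h$, the last two by complementarity. Hence $\|\bar u_h-\bar u\|\le ch^{1/4}$, and the bound for the state follows from (2.4). □

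## 3 A lower bound on all refined meshes

In this section $n=2$, and meshes need not be quasi-uniform. For $w\in\tilde V_h$ and an open set $B\subset\Omega$, we say that $A_hw=f$ in $B$ if $a(w,v)=\langle f,v\rangle$ for all $v\in V_h$ with support in $B$.

The exact multiplier will consist of Dirac masses at points $z_i$ that never become vertices. Around each $z_i$ we place a ring in which $y_b$ touches $\bar y$ at all possible vertices up to a very high generation. For the continuous problem this is a finite set, and uniqueness is not affected. For the discrete problem it acts as a closed ring, which makes the constraints near $z_i$ inactive.

### 3.1 Interior estimates

The first lemma uses the hole-filling technique of Widman [19]. Related estimates for linear elements are proved in [2]. We denote the $C^\gamma$ seminorm on $B$ by $[w]_B$.

**Lemma 3.1** *There are $\gamma\in(0,1)$ and $c$, depending only on $\Omega,R,l$, with the following property. If $B=B(x,\rho)\subset\Omega$, $f\in L^2(B)$ and $A_hw=f$ in $B$, then*

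$$\rho^\gamma[w]_{B(x,\rho/2)}\le c\big(\|\nabla w\|_B+\rho\|f-w\|_B\big). \tag{3.1}$$

*If in addition $h_T\le\rho/8$ for all cells meeting $B$, then*

$$\|\nabla w\|_{B(x,\rho/2)}+\|w\|_{L^\infty(B(x,\rho/4))}+\rho^\gamma[w]_{B(x,\rho/4)}\le c\big(\rho^{-1}\|w\|_B+\rho\|f\|_B\big). \tag{3.2}$$

*Proof* Let $\mathfrak h$ be the continuous piecewise linear function whose value at a vertex is the largest adjacent $h_T$. By shape regularity, $h_T\le\mathfrak h\le ch_T$ on $T$ and $|\nabla\mathfrak h|\le c$.

Fix $x'\in B$, and write $B_t=B(x',t)$ and $\phi(t)=\|\nabla w\|_{B_t}$. We claim that there are $\theta<1$ and $M_2>1$ with

$$\phi(t)\le\theta\phi(M_2t)+ct\|f-w\|_B\qquad\text{whenever }B_{M_2t}\subset B. \tag{3.3}$$

Suppose first that $\mathfrak h(x')>Mt$, where $M$ is large. Then cells meeting $B_t$ have $h_T\ge cMt$. Each point of $T\cap B_t$ therefore lies in a homothetic copy of $T$ that is contained in $T\cap B_{Mt}$ and has diameter at least $cMt$. The inverse inequality on these copies gives $\phi(t)\le cM^{-1}\phi(Mt)$. We fix $M$ so that this factor is at most $1/2$.

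Now suppose that $\mathfrak h(x')\le Mt$. There is $M_1\ge M$ such that, for all $s\ge t$, cells meeting $B_s$ lie in $B_{M_1s}$. Put $M_2=2M_1^2$ and $\mathcal R=B_{M_2t}\setminus B_t$, and let $\bar w$ be the mean of $w$ over $\mathcal R$. Take a cutoff $\chi$ that equals one on $B_{M_1t}$, vanishes outside $B_{2M_1t}$, and satisfies $|\nabla\chi|\le c/t$.

The function $v=I_h(\chi(w-\bar w))$ equals $w-\bar w$ on the cells meeting $B_t$. All other cells in its support lie in $\mathcal R$. Freezing $\chi$ on a cell and using inverse inequalities gives

$$\|v\|_T\le c\|w-\bar w\|_T,\qquad\|\nabla v\|_T\le c\big(\|\nabla w\|_T+t^{-1}\|w-\bar w\|_T\big).$$

By the Poincaré inequality, $\|\nabla v\|_{\mathcal R}\le c\|\nabla w\|_{\mathcal R}$ and $\|v\|\le ct\phi(M_2t)$. Testing with $v$ yields

$$\phi(t)^2\le c\big(\phi(M_2t)^2-\phi(t)^2\big)+ct\|f-w\|_B\,\phi(M_2t).$$

This proves (3.3). Iteration and Morrey's Dirichlet growth theorem give (3.1).

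For (3.2), let $\chi$ be a standard cutoff between $B(x,\rho/2)$ and $B(x,3\rho/4)$, and put $v=I_h(\chi^2w)$. The superapproximation estimate of [8] for shape-regular meshes reads

$$\|\nabla(\chi^2w-v)\|_T\le ch_T\big(\rho^{-1}\|\nabla(\chi w)\|_T+\rho^{-2}\|w\|_T\big).$$

We insert it, together with $h_T\|\nabla w\|_T\le c\|w\|_T$, in the identity

$$\|\nabla(\chi w)\|^2=(f-w,v)+(\nabla w,\nabla(\chi^2w-v))+\|w\nabla\chi\|^2.$$

Young's inequality then bounds the first term of (3.2). The other two are bounded by (3.1) on $B(x,\rho/2)$. □

By (3.1) and the energy estimate, every compact $D\subset\Omega$ admits a constant such that

$$\|S_hf\|_{L^\infty(D)}\le c\|f\|\qquad\text{on all meshes.} \tag{3.4}$$

Discrete Green's functions can be negative, but they are bounded from below. Passing from regularity estimates to bounds for Green's functions by duality is familiar from planar elliptic systems [9].

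**Lemma 3.2** *Let $B(z_0,5\rho)\subset\Omega$, and let $\nu\ge0$ be a measure on $B(z_0,\rho)$. Then $\|S_h\nu\|\le c\|\nu\|_M$, and $S_h\nu\ge-c\|\nu\|_M$ in $B(z_0,\rho)$.*

*Proof* The first bound is the transpose of (3.4). For the second we show that $(S_h\delta_z)(x)\ge-c$ for $x,z\in B(z_0,\rho)$. This is clear for $x=z$, so let $t=|x-z|>0$.

Let $m$ be the indicator function of $B_0=B(\frac{x+z}2,t)$, normalized to have integral one. Put $m_0^x=m$, and for $i\ge1$ let $m_i^x$ be the normalized indicator function of $B(x,2^{-i}t)$. With $b_i^x=m_{i+1}^x-m_i^x$ we have $\delta_x=m+\sum_{i\ge0}b_i^x$ on $V_h$. We decompose $\delta_z$ in the same way.

By the Poincaré inequality, $S_hb_i^x$ and $S_hb_j^z$ are uniformly bounded in $H^1(\Omega)$. Also $\|b_j^z\|_{B(x,t/2)}\le c/t$. Hence $|(b_i^x,S_hb_j^z)|\le c2^{-\gamma i}$, by the energy bound for $i\le1$ and by (3.1) on $B(x,t/2)$ for $i\ge2$. By symmetry the bound $c2^{-\gamma\max(i,j)}$ holds, and this is summable over $i$ and $j$.

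Put $M=\|S_hm\|_{H^1(\Omega)}$, so that $(m,S_hm)=M^2$. By (3.1), the oscillation of $S_hm$ on $B_0$ is at most $c(M+1)$. This bounds $\langle\delta_x-m,S_hm\rangle$ and $\langle\delta_z-m,S_hm\rangle$. Altogether,

$$(S_h\delta_z)(x)\ge M^2-c(M+1)\ge-c.\qquad\square$$

### 3.2 A substitute for the maximum principle

Discrete maximum principles and Harnack inequalities depend on the mesh geometry, see [13]. The following version holds on all shape-regular meshes, at the price of an exponentially small remainder.

**Lemma 3.3** *There is $\kappa\in(0,1/4]$ with the following property. Let $r,s\in(0,\kappa]$ and $B=B(z,3r)\subset\Omega$, and let $h_T\le\kappa sr$ for all cells meeting $B$. If $A_hw=0$ in $B$ and $w\le0$ at all vertices with $r\le|x-z|\le3r$, then*

$$w\le e^{-1/s}\|w\|_{L^\infty(B)}\qquad\text{in }B(z,r).$$

*Proof* Otherwise there are counterexamples $w_j,r_j,s_j$ belonging to numbers $\kappa_j\to0$. We change coordinates so that $B=B(0,3)$. The cells meeting $B$ then have diameter at most $\kappa_js_j$.

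We shall use the following consequence of (3.2). If rescaled multiples of the $w_j$ are locally bounded on an open set and the rescaled mesh sizes tend to zero, then a subsequence converges locally uniformly and weakly in $H^1_{loc}$. The zero-order coefficient tends to zero, so testing with interpolants of smooth functions shows that the limit is harmonic.

Define $\vartheta_j(\sigma)=s_j+\sigma$ for $\sigma\ge0$ and $\vartheta_j(\sigma)=s_je^{\sigma/s_j}$ for $\sigma\le0$. Let $\xi_j$ maximize $\vartheta_j(2-|x|)^2|w_j(x)|$ over $\bar B$. If $|\xi_j|\ge5/2$, then $|w_j|\le e^{-1/s_j}\|w_j\|_{L^\infty(B)}$ in $B(0,1)$, and $w_j$ is no counterexample. Hence $|\xi_j|<5/2$. Put $t_j=s_j+(2-|\xi_j|)^+$. After passing to a subsequence, one of two cases occurs.

*Case 1: $t_j\ge c>0$.* The functions $w_j/|w_j(\xi_j)|$ are bounded by $9(2-|x|)^{-2}$ in $B(0,2)$, and the $\xi_j$ stay in a compact subset of this disc. The limit $W$ is thus harmonic and not identically zero. Since the vertices become dense, $W\le0$ for $1<|x|<2$. The strong maximum principle gives $W<0$ in $B(0,2)$. So $w_j<0$ in $B(0,1)$ for large $j$, which is a contradiction.

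*Case 2: $t_j\to0$.* Put $W_j(x)=w_j(\xi_j+t_jx)/|w_j(\xi_j)|$. The rescaled mesh size is at most $\kappa_j$, and we may assume that $\xi_j/|\xi_j|\to\mathbf e$. The function $\vartheta_j$ is convex, and $\vartheta_j/\vartheta_j'=t_j$ at $\sigma_j=2-|\xi_j|$. Therefore

$$\vartheta_j(\sigma_j+t_j\zeta)\ge(1+\zeta)\,\vartheta_j(\sigma_j)\qquad\text{for all }\zeta\in\mathbb R.$$

By the choice of $\xi_j$, we obtain a harmonic limit on the half-plane $x\cdot\mathbf e<1$ with $|W(x)|\le(1-x\cdot\mathbf e)^{-2}$ and $|W(0)|=1$. For bounded $x$ and large $j$, the points $\xi_j+t_jx$ lie in the ring, so $W\le0$. Harnack's inequality in the half-plane gives $|W(-\zeta\mathbf e)|\ge(1+\zeta)^{-1}$ for $\zeta>0$. This contradicts the upper bound. □

### 3.3 Construction of the data

Let $D_t=B(z_0,t\rho)$ be concentric discs with $\bar D_{10}\subset\Omega$. We first construct a state and a control that both equal one on $D_6$.

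The function $\Phi=1-S1$ satisfies $A\Phi=0$ and $0<\Phi\le1$. Choose $0\le\varphi\in C_c^\infty(D_5)$ with $S\varphi\ge2$ on $D_6$, and put $\zeta=S\varphi/\Phi$. Let $\psi$ be smooth and concave, with $\psi(t)=t$ for $t\le1/2$ and $\psi(t)=1$ for $t\ge3/2$. Define

$$\bar y=1-\Phi+\Phi\,\psi(\zeta),\qquad\bar u=1-\Phi\,\psi''(\zeta)|\nabla\zeta|^2.$$

Outside $\operatorname{supp}\varphi$ we have $\operatorname{div}(\Phi^2\nabla\zeta)=0$, and near $\Gamma$ we have $\bar y=S(1+\varphi)$. It follows that $\bar y=S\bar u$. Moreover $0\le\bar y\le1$, and $\bar y=1$ on $D_6$. The function $\bar u-1$ is nonnegative and belongs to $C_c^\infty(\Omega\setminus\bar D_6)$. It is not identically zero, because $S1<1$.

Set $u_a=1$ and $u_b=1+\max\bar u$. By (3.4) there is $c_1>0$ such that

$$|S_hu-1|\le c_1\quad\text{on }\bar D_5,\qquad\text{for all meshes and all }u\in U_{ad}. \tag{3.5}$$

With $y_a=-c_1$, the lower state constraint is inactive for $\bar y$, and $\bar\mu_{a,h}$ vanishes on $D_5$ for every discrete solution.

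Let $\bar\mu\ge0$ be a measure of mass at most two with support in $D_{1/4}$. Put $P=S(\bar y+\bar\mu)\ge0$ and $Q=\Lambda+x_1^{l+1}$, where the constant $\Lambda$ is so large that $Q\ge0$ in $\Omega$. Choose cutoffs $\chi,\chi_0\in C_c^\infty(\Omega)$ with values in $[0,1]$. The first equals one on $\operatorname{supp}(\bar u-1)$ and vanishes on $D_6$. The second equals one on $D_5$ and is supported in $D_6$. Define

$$\bar p=(1-\chi)P+\chi_0Q-\alpha\chi\bar u,\qquad y_d=A\big(\chi(P+\alpha\bar u)-\chi_0Q\big)\in C_c^\infty(\Omega).$$

Then $\bar p=S(\bar y-y_d+\bar\mu)$. The function

$$\alpha\bar u+\bar p=(1-\chi)(\alpha\bar u+P)+\chi_0Q$$

is nonnegative and vanishes where $\bar u>u_a$. So (2.1) holds with $\bar\mu_a=0$ and $\bar\mu_b=\bar\mu$ for every $y_b\ge1$ that equals one on $\operatorname{supp}\bar\mu$.

Let $h_*$ denote the largest diameter of a cell meeting $D_4$.

**Lemma 3.4** *There are $\Lambda$ and $c_2$, independent of $\bar\mu$ and $y_b$, such that every discrete solution with $h_*\le\rho/8$ and $\|\bar p_h-\bar p\|\le1$ has the following properties.*

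(i) *$\bar u_h=1$ in $D_{1/4}$.*

(ii) *If $B(z,r)\subset D_{1/4}$, $h_*\le r/8$ and $\bar\mu_{b,h}(B(z,r))=0$, then $\bar p_h-Q\le c_2/r$ in $B(z,r/4)$.*

*Proof* In $D_5$ we have $\bar p=P+Q$ and $y_d=-AQ$. Hence $q_h=\bar p_h-\Lambda$ satisfies

$$A_hq_h=F+\bar\mu_{b,h}\quad\text{in }D_5,\qquad F=\bar y_h+A(x_1^{l+1}).$$

Moreover $\|q_h\|_{D_5}+\|F\|_{D_5}\le c$. The constants in this proof do not depend on $\Lambda$. Property (ii) now follows from (3.2).

Take $0\le\omega\in C_c^\infty(D_3)$ with $\omega=1$ on $D_2$. Cellwise interpolation and inverse estimates give

$$\bar\mu_{b,h}(D_2)\le\langle\bar\mu_{b,h},I_h\omega\rangle=(q_h,A\omega)+a(q_h,I_h\omega-\omega)-(F,I_h\omega)\le c.$$

Let $\nu$ be the restriction of $\bar\mu_{b,h}$ to $D_2$. By Lemma 3.2, $\|S_h\nu\|\le c$ and $S_h\nu\ge-c$ in $D_2$. Since $A_h(q_h-S_h\nu)=F$ in $D_2$, estimate (3.2) bounds $q_h-S_h\nu$ in $D_{1/2}$. Thus $\bar p_h\ge\Lambda-c$ there.

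We fix $\Lambda$ so that $\bar p_h\ge0$, and hence $\alpha\bar u_h+\bar p_h>0$, in $D_{1/2}$. Suppose that (i) fails. For each of the three control spaces, $\bar u_h$ can then be decreased within $U_h\cap U_{ad}$ by a nonzero nonnegative function supported in $D_{1/2}$. This contradicts (2.2). □

### 3.4 Lower bound for the error in the adjoint state

Fix a coarse mesh $\mathcal T_0$. Let $Z_L$ be the set of points whose barycentric coordinates in some cell of $\mathcal T_0$ are multiples of $2^{-L}$. A mesh has *depth at most $L$* if all its vertices lie in $Z_L$. This holds after $L$ generations of any refinement rule that inserts edge midpoints. For newest vertex bisection one can take $L\le c(1+|\log h_{\min}|)$, where $h_{\min}=\min h_T$.

**Theorem 3.5** *Let $n=2$, and let $\Omega,\alpha,R,l,\mathcal T_0$ and a sequence $\lambda_L\to0$ be given. There are data satisfying Assumption 1, with unique dual variables, and constants $L_1$ and $c>0$ such that the following holds. For every $L\ge L_1$, every mesh of depth at most $L$ and every discrete solution on it,*

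(a) $\|\bar p_h-\bar p\|\ge\lambda_L$ *if $h\le L^{-2}$;*

(b) $\|\bar p_h-\bar p\|\ge cL^{-2l-8}$ *without any condition on $h$.*

*Proof* We may assume that $\lambda_L\ge1/L$.

*Step 1: the multiplier.* The set $Z_L$ has at most $c4^L$ points. By the Borel–Cantelli lemma, almost every $z$ admits $c(z)>0$ with

$$\operatorname{dist}(z,Z_L)\ge c(z)4^{-L}\qquad\text{for all }L. \tag{3.6}$$

By Fubini's theorem we can choose distinct points $z_i\to z_0$, $i\ge1$, that satisfy (3.6), differ from $z_0$, and lie on one line. Choose $r_i\le\kappa$ so that the closed discs $\bar B(z_i,3r_i)$ are disjoint and lie in $D_{1/4}$. We apply Sect. 3.3 with $\bar\mu=\sum_{i\ge1}2^{-i}\delta_{z_i}$. Since $G(\cdot,z_i)$ is unbounded near $z_i$,

$$d_i:=\min\Big\{1,\ \big\|\big(2^{-i}G(\cdot,z_i)-2c_2/r_i\big)^+\big\|_{B(z_i,r_i/8)}\Big\}>0.$$

*Step 2: the state bound.* Take $0\le\chi_i\in C_c^\infty(B(z_i,r_i))$ with $\chi_i=1$ on $B(z_i,r_i/2)$. Take $\beta_i>0$ so small that $g_0=\sum_{i\ge1}\beta_i\chi_i|x-z_i|^2$ is smooth. By (3.6) there are integers $L_1<L_2<\dots$ such that all $L\ge L_i$ satisfy

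$$L^{-2}\le\kappa^2r_i,\qquad c_1e^{-\kappa r_iL^2}<\beta_i\operatorname{dist}(z_i,Z_L)^2,\qquad\lambda_L\le d_i. \tag{3.7}$$

The set

$$K=\{z_0,z_1,z_2,\dots\}\cup\bigcup_{i\ge1}\big\{x\in Z_{L_{i+1}}:r_i\le|x-z_i|\le3r_i\big\}$$

is compact and countable. Let $g_1\ge0$ be a smooth function with zero set $K$, and put $y_b=1+g_0+g_1$. The upper state constraint is active exactly on $K$. Since $\Omega\setminus K$ is connected, Lemma 2.1 gives Assumption 1 and the uniqueness of the dual variables.

*Step 3: meshes with $h_*\le L^{-2}$.* Let $L_i\le L<L_{i+1}$. As $\lambda_L\le1$, we may assume that $\|\bar p_h-\bar p\|\le1$. By (3.7), $h_*\le r_i/16\le\rho/8$.

By Lemma 3.4(i), the function $w=\bar y_h-1$ satisfies $A_hw=0$ in $B(z_i,3r_i)$. Every vertex with $r_i\le|x-z_i|\le3r_i$ belongs to $K$, so $w\le0$ there. We apply Lemma 3.3 with $s=(\kappa r_iL^2)^{-1}$. By (3.5) and (3.7), every vertex $x\in B(z_i,r_i/2)$ satisfies

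$$w(x)\le c_1e^{-\kappa r_iL^2}<\beta_i|x-z_i|^2\le y_b(x)-1.$$

Hence $\bar\mu_{b,h}$ vanishes on this disc, and Lemma 3.4(ii) gives $\bar p_h-Q\le2c_2/r_i$ in $B(z_i,r_i/8)$. On the other hand, $\bar p-Q=P\ge2^{-i}G(\cdot,z_i)$ there. Therefore $\|\bar p_h-\bar p\|\ge d_i\ge\lambda_L$. This proves (a), and also (b) for these meshes.

*Step 4: meshes with $h_*>L^{-2}$.* Some cell meeting $D_4$ has diameter larger than $L^{-2}$. By shape regularity it contains a disc $B(x',t)\subset D_5$ with $t\ge cL^{-2}$ that avoids the line through the $z_i$.

Fix a nonzero $\phi_0\ge0$ in $C_c^\infty(B(0,1))$, and put $\phi(x)=(\partial_1^{l+1}\phi_0)((x-x')/t)$. This function is orthogonal to all polynomials of degree at most $l$. On the disc, $A\bar p_h$ is such a polynomial, while $A\bar p=1+AQ$. Thus

$$|(\bar p-\bar p_h,A\phi)|=|(x_1^{l+1},\phi)|=ct^{l+3},\qquad\|A\phi\|\le ct^{-1}.$$

It follows that $\|\bar p_h-\bar p\|\ge ct^{l+4}\ge cL^{-2l-8}$. □

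For newest vertex bisection, (a) covers all fine meshes with $h_{\min}\ge\exp(-ch^{-1/2})$, and (b) excludes convergence at any positive power of $h_{\min}$. The obstruction is not poor approximability of $\bar p$: by (2.4), uniform meshes approximate it at an algebraic rate.

**Corollary 3.6** *Let $n=2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\to0$. There are data satisfying Assumption 1, with unique dual variables, such that $\|\bar p_h-\bar p\|/\omega(\varepsilon_h)\to\infty$ under uniform refinement. For $U_h=L^2(\Omega)$ the same holds with $\eta$ in place of $\varepsilon_h$.*

*Proof* Take $\lambda_L=\omega(2^{-L/5})^{1/2}$. After $L$ uniform refinements, Lemma 2.3 gives $\varepsilon_h\le2^{-L/5}$ for large $L$, and likewise for $\eta$. Now apply (a). □

**Remark 3.7** The proof of (a) uses only $\bar\mu\ge\sum2^{-i}\delta_{z_i}$ and $\|\bar\mu\|_M\le2$. One can therefore add positive masses at all points of $K$. Thus (a) persists when the support of the multiplier is the whole active set.

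## 4 A-posteriori error estimate for the adjoint state

By Corollary 3.6, an estimate for the adjoint needs structural assumptions. We return to $n\in\{2,3\}$ and consider the following situation, which permits a control constraint to be active near $K$.

**Assumption 2** There is a ball with $\bar B(x_0,4r)\subset\Omega$ such that, with $K=\partial B(x_0,r)$ and $d=\operatorname{dist}(\cdot,K)$:

(i) $\bar y>y_a$ and $y_b-\bar y\ge cd^2$ on $\bar\Omega$;

(ii) $\bar\mu_b$ has a density in $L^2(K)$;

(iii) $u_a+c_0\le\bar u\le u_b-c_0$ on $\Sigma=\{2r<|x-x_0|<3r\}$, where $c_0>0$.

For a measure $\nu$ on $K$, let $b_m(\nu)$ be the squared $L^2(K)$-norm of its component in the spherical harmonics of degree $m$. The trace theorem $H^2(\Omega)\to H^{3/2}(K)$ and duality give

$$\|S\nu\|^2\le c\sum_{m\ge0}(1+m)^{-3}b_m(\nu). \tag{4.1}$$

For nonnegative measures the low frequencies control the high ones, as in the Erdős–Turán inequality [10].

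**Lemma 4.1** *There is $k_0$ such that every measure $\nu\ge0$ on $K$ and every $k\ge k_0$ satisfy*

$$\sum_{m>k}m^{-3}b_m(\nu)\le ck^{-3}\sum_{m\le k}b_m(\nu).$$

*Proof* Put $B=\sum_{m\le k}b_m$ and $F(t)=\sum_me^{-tm}b_m$. Then $F(t)$ is the integral of the Poisson kernel against $\nu\otimes\nu$. For $t\le1$ this kernel is comparable to $t(t+|x-x'|)^{-n}$. Since $\nu\ge0$,

$$F(s)\le c(t/s)^{n-1}F(t)\qquad\text{for }0<s\le t\le1.$$

Consequently $F(t)\le B+e^{-tk/2}F(t/2)\le B+ce^{-tk/2}F(t)$. For a large fixed $k_0$ this gives $F(k_0/k)\le2B$. Hence

$$\sum_{m\le2^jk}b_m\le eF(2^{-j}/k)\le c\,2^{j(n-1)}B.$$

Summation over dyadic blocks proves the claim, because $n-1<3$. □

**Theorem 4.2** *Let Assumptions 1 and 2 hold. There are $\varepsilon_0>0$ and $c$ such that, on every mesh, each discrete solution with $\varepsilon_h\le\varepsilon\le\varepsilon_0$ satisfies*

$$\|\bar p_h-\bar p\|\le c|\log\varepsilon|^{-3/2}.$$

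*In particular, the error is at most $c|\log\eta|^{-3/2}$ for small $\eta$, and at most $c(\log N)^{-3/2}$ on fine quasi-uniform meshes with $N$ cells.*

*Proof* Let $x_0=0$. By (i) and $\|\bar y_h-\bar y\|_\infty\le\varepsilon$, we have $\bar\mu_{a,h}=0$, and $d\le c\varepsilon^{1/2}$ on $\operatorname{supp}\bar\mu_{b,h}$. Put $q=S(\bar\mu_{b,h}-\bar\mu_b)$. Then $\|\bar p_h-\bar p-q\|\le c\varepsilon$, so it suffices to estimate $q$.

*Step 1: smallness on $\Sigma$.* On $\Sigma$ we have $\bar p=-\alpha\bar u$, and so $\|\Pi(\bar u-q/\alpha)-\bar u\|_\Sigma\le c\varepsilon$. By (iii),

$$\|\min(|q|/\alpha,c_0)\|_\Sigma\le c\varepsilon.$$

The kernel $G$ lies between two positive constants on $\Sigma\times\{d\le r/2\}$. For small $\varepsilon_0$, the last inequality therefore forces $\|\bar\mu_{b,h}\|_M\le c$. Then $q$ is bounded on $\Sigma$, and $\|q\|_\Sigma\le c\varepsilon$ follows.

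*Step 2: low frequencies.* Let $Y=\sum_{m\le k}Y_m$ be a sum of spherical harmonics with $\|Y\|_{L^2(K)}=1$. Define

$$H(x)=\sum_{m\le k}\frac{\iota_m(|x|)}{\iota_m(r)}\,Y_m\Big(\frac{rx}{|x|}\Big),\qquad\iota_m(t)=t^m\sum_{j\ge0}\frac{(t^2/4)^j}{j!\,(m+n/2)_j},$$

where $(\cdot)_j$ is the rising factorial. Then $AH=0$, and $H=Y$ on $K$. From $t^m\le\iota_m(t)\le e^{t^2/4}t^m$ we get $\|H\|_{B(0,4r)}\le c4^k$. Interior estimates give the same bound in $C^1(\bar B(0,3r))$. With a cutoff $\chi$ between $B(0,2r)$ and $B(0,3r)$, Step 1 yields

$$|\langle\bar\mu_{b,h}-\bar\mu_b,H\rangle|=|(q,A(\chi H))|\le c4^k\varepsilon.$$

Let $\nu\ge0$ be the radial projection of $\bar\mu_{b,h}$ onto $K$. Mass is moved by at most $c\varepsilon^{1/2}$. By the Lipschitz bound for $H$ and the embedding $H^2\subset C^{1/2}$,

$$\sum_{m\le k}b_m(\nu-\bar\mu_b)\le c16^k\varepsilon,\qquad\|S(\bar\mu_{b,h}-\nu)\|\le c\varepsilon^{1/4}.$$

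*Step 3: high frequencies.* Let $k$ be the largest integer with $16^k\le\varepsilon^{-1/2}$. By Step 2 and (ii), $\sum_{m\le k}b_m(\nu)\le c$. Lemma 4.1, applied to $\nu$ and to $\bar\mu_b$, and (4.1) give

$$\|S(\nu-\bar\mu_b)\|\le c\big(\varepsilon^{1/4}+k^{-3/2}\big).$$

This proves the estimate. The two special cases follow from (2.3) and Lemma 2.3. □

## 5 Optimality of the logarithmic estimate

We now show that neither refinement nor postprocessing improves the exponent. The vertices may be placed arbitrarily. The argument constructs data that a method cannot tell apart, as is customary in information-based complexity [18].

### 5.1 An example with constant bounds

Let $K$ and $d$ be as in Assumption 2, with $x_0=0$, and write $K_t=\{d<t\}$. Let $\Phi$ be the radial solution of $A\Phi=0$ in $\mathbb R^n\setminus\{0\}$ with $\Phi=1$ and $\nabla\Phi=0$ on $K$. The radial differential equation gives $\Phi-1\ge cd^2$ in $K_{r/2}$.

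Choose $u_b>1$ so large that $Y=u_b-(u_b-1)\Phi\le-1$ on $\partial K_{r/2}$. Let $\psi$ be smooth and convex, with $\psi(t)=0$ for $t\le-1/2$ and $\psi(t)=t$ for $t\ge1/2$. Put $\bar y=\psi(Y)$ in $K_{r/2}$ and $\bar y=0$ elsewhere. By convexity,

$$\bar u:=A\bar y=\psi(Y)+\psi'(Y)(u_b-Y)-\psi''(Y)|\nabla Y|^2\le\psi(u_b)=u_b\quad\text{in }K_{r/2}.$$

Equality holds on $K_{5\rho}$ for some $\rho\in(0,r/10)$. We set $u_a=-1-\|\bar u\|_\infty$, $y_a=-1$ and $y_b=1$.

Let $E>0$ be the decaying fundamental solution of $A$. Let $\bar\mu$ be a positive multiple of the surface measure on $K$ with $E*\bar\mu\le1/4$. With a cutoff $\chi$ between $K_{4\rho}$ and $K_{5\rho}$, define

$$p^0=-\alpha\bar u+\chi(E*\bar\mu-1),\qquad y_d^0=\bar y+\bar\mu-Ap^0\in C_c^\infty(\Omega).$$

We call a triple $(\nu,q,f)$ an *admissible perturbation* if:

- $\nu$ has a continuous density of modulus at most $1/2$ with respect to $\bar\mu$;
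- $q$ vanishes outside $K_{4\rho}$, and $\|q-E*\nu\|_\infty\le1/2$;
- $f=\nu-Aq$ is smooth.

For such a triple, $\alpha\bar u+p^0+q\le-1+\frac38+\frac12<0$ in $K_{4\rho}$. This function is nonpositive in $K_{5\rho}$ and vanishes elsewhere. So for $y_d=y_d^0+f$, the system (2.1) holds with the same pair $(\bar y,\bar u)$ and with

$$\bar p=p^0+q,\qquad\bar\mu_b=\bar\mu+\nu.$$

Since $\bar u=0$ outside $K_{r/2}$, Lemma 2.1 applies. All these *admissible targets* $y_d$ thus give problems with unique dual variables that satisfy Assumptions 1 and 2.

### 5.2 Perturbations that a mesh cannot see

Given a mesh $\mathcal T_h$ and a finite set $X\subset\bar\Omega$, the *samples* of a function $f$ are its values on $X$ and the moments $\int_Tfv$. Here $T\in\mathcal T_h$, and $v$ ranges over the space $\mathbb P_l$ of polynomials of degree at most $l$. The discrete optimality system depends on $y_d$ only through these moments.

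**Lemma 5.1** *For every $m\ge1$ there is $\gamma_m>0$ such that the following holds for all large $N$. For every mesh with at most $N$ cells and every set $X$ of at most $N$ points, there is an admissible perturbation such that all samples of $f$ vanish and*

$$\|f\|_{C^m(\bar\Omega)}\le N^{-m},\qquad\|q\|\ge\gamma_m(\log N)^{-3/2}.$$

*Proof* Constants may depend on $m$.

*Step 1: an oscillating density.* Let $\theta$ be the polar angle of $(x_1,x_2)$. Let $\zeta$ be a smooth function of $x_1^2+x_2^2$ with values in $[0,1]$ that vanishes near $0$ and equals one at $r^2$. Put $\nu=\frac12\zeta\cos(k\theta)\bar\mu$ and $q_0=E*\nu$.

For $x\in\bar\Omega\setminus K_\rho$, the kernel $E(x-x')$ is analytic and bounded in a fixed complex strip as a function of the angle of $x'\in K$. Its Fourier coefficients decay exponentially, so $|q_0|\le ce^{-c'k}$ outside $K_\rho$ with $c'>0$.

Let $\phi=\zeta\cos(k\theta)\,\phi_0(k(|x|-r))$, where $\phi_0\in C_c^\infty(\mathbb R)$ and $\phi_0(0)=1$. For large $k$ we have $(q_0,A\phi)=\langle\nu,\phi\rangle\ge c$ and $\|A\phi\|\le ck^{3/2}$. Hence $\|q_0\|\ge ck^{-3/2}$.

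*Step 2: a cutoff that avoids small cells.* Divide $[2\rho,3\rho]$ into $4N+1$ closed intervals of equal length $t$. The image under $d$ of a point of $X$, or of a cell with $h_T<t$, meets at most two of them. So some interval $\mathcal J$ meets none of these images.

Let $\chi_1$ be a smooth function of $d$ that falls from one to zero across $\mathcal J$, with derivatives of order $j$ bounded by $c_jt^{-j}$. Then $f_0=\nu-A(\chi_1q_0)$ is smooth and supported in $\{d\in\mathcal J\}$. Interior estimates give $\|f_0\|_{C^m}\le cN^ce^{-c'k}$.

*Step 3: removal of the moments.* A cell $T$ that meets $\{d\in\mathcal J\}$ has $h_T\ge t$. It therefore contains a ball of diameter $t/R$ lying in $K_{4\rho}$. Inside this ball there is an open ball $B_T$ of diameter $t/(R(N+1))$ that misses $X$.

Since $\Delta$ is nilpotent on $\mathbb P_l$, the operator $A$ is an automorphism of $\mathbb P_l$. So there is a function $\phi_T$, the product of a scaled bump function on $B_T$ and an element of $\mathbb P_l$, with

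$$\int_T\phi_T\,Av=\int_Tf_0\,v\qquad\forall v\in\mathbb P_l.$$

As $B_T$ has diameter at least $cN^{-2}$, scaling gives $\|\phi_T\|_{C^{m+2}}\le cN^c\|f_0\|_\infty$. Put $q=\chi_1q_0+\sum_T\phi_T$. All samples of $f=f_0-\sum_TA\phi_T$ vanish, and

$$\|f\|_{C^m}+\|q-q_0\|_\infty\le cN^ce^{-c'k}.$$

For $k=\lceil C\log N\rceil$ with large $C$, the right-hand side is at most $N^{-m}$. The perturbation is then admissible, and the lower bound for $\|q\|$ follows from Step 1. □

### 5.3 Lower bound for estimators and adaptive methods

By an *adaptive method* we mean a deterministic procedure that knows all data except $y_d$. Starting from a fixed pair $(\mathcal T_1,X_1)$, it produces nested meshes $\mathcal T_j$, increasing finite sets $X_j$, and approximations $p_j\in L^2(\Omega)$. The objects $p_j$, $\mathcal T_{j+1}$ and $X_{j+1}$ may depend in any way on the samples of $y_d$ on $(\mathcal T_j,X_j)$. We require that $N_j=\max(\#\mathcal T_j,\#X_j)\to\infty$. The indicators and the marking rule of [17] use only such information if the element residuals are integrated by quadrature.

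**Theorem 5.2** *Consider the example of Sect. 5.1 with $n\in\{2,3\}$.*

(a) *Let $m\ge1$, let $N$ be large, and fix any mesh and point set with at most $N$ elements each. Let a function $p$ and a number $\mathcal E$ be computed from the samples of $y_d$. If $\|p-\bar p\|\le\mathcal E$ holds for all admissible targets with $\|y_d-y_d^0\|_{C^m}\le N^{-m}$, then $\mathcal E\ge\gamma_m(\log N)^{-3/2}$ for $y_d=y_d^0$.*

(b) *For every adaptive method and every sequence $\omega_N\to0$, there is an admissible target such that*

$$\|p_j-\bar p\|\ge\omega_{N_j}(\log N_j)^{-3/2}\qquad\text{for infinitely many }j.$$

*Proof* (a) Take the perturbation of Lemma 5.1. The targets $y_d^0\pm f$ lead to the same $p$ and $\mathcal E$ as $y_d^0$, and their adjoints are $p^0\pm q$. Hence $\mathcal E\ge\|q\|$.

(b) All admissible perturbations satisfy $\|q\|\le c_3$ for a fixed $c_3$. We construct targets $y_d^i$ with adjoints $p^i$, indices $j_1<j_2<\dots$, and numbers $e_i>0$.

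At stage $i$, choose $t_i\in(0,2^{-i}]$ with $c_3t_i\le2^{-i}e_{i'}$ for all $i'<i$. Run the method on $y_d^{i-1}$ up to a step $j_i>j_{i-1}$ at which Lemma 5.1 applies with $m=i$ and $\omega_{N_{j_i}}\le t_i\gamma_i/2$. Let $(\nu_i,q_i,f_i)$ be the perturbation for $(\mathcal T_{j_i},X_{j_i})$. Put

$$y_d^i=y_d^{i-1}\pm t_if_i,\qquad p^i=p^{i-1}\pm t_iq_i,\qquad e_i=t_i\|q_i\|,$$

with the sign chosen so that $\|p_{j_i}-p^i\|\ge e_i$.

Since $\sum t_i\le1$ and $\|f_i\|_{C^i}\le1$, the targets converge in every $C^m$ to an admissible target $y_d$. Its adjoint is $\bar p=\lim p^i$.

By nestedness, adding a multiple of $f_i$ does not change the first $j_i$ steps of the run. The method therefore returns the same $p_{j_i}$ for $y_d$ as for $y_d^{i-1}$. Finally, $\|\bar p-p^i\|\le\sum_{i'>i}c_3t_{i'}\le e_i/2$. Hence

$$\|p_{j_i}-\bar p\|\ge e_i/2\ge\omega_{N_{j_i}}(\log N_{j_i})^{-3/2}.\qquad\square$$

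## 6 Conclusion

The restriction of the bound in [17] to control and state cannot be removed in general. In two dimensions, smooth data, a Slater point and a unique multiplier imply no convergence rate for the discrete adjoint. Bisection does not restore a rate that is algebraic in the smallest cell size. For the spherical active sets of Assumption 2, the bound does extend to the adjoint, in the form $c|\log\eta|^{-3/2}$. The exponent is optimal among the methods of Sect. 5.3.

Theorem 3.5 relies on planar Hölder estimates and on vertices taken from prescribed dyadic sets. We have not proved an analogue for three dimensions or for freely placed vertices.

## References

1. Alt, W., Griesse, R., Metla, N., Rösch, A.: Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. Optimization **59**, 833–849 (2010)
2. Badr, N., Russ, E.: A Meyers type regularity result for approximations of second order elliptic operators by $P_1$ finite elements. Calcolo **51** (2014)
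3. Benedix, O., Vexler, B.: A posteriori error estimation and adaptivity for elliptic optimal control problems with state constraints. Comput. Optim. Appl. **44**, 3–25 (2009)
4. Brenner, S.C., Scott, L.R.: The Mathematical Theory of Finite Element Methods. Springer, New York (1994)
5. Brenner, S.C., Sung, L.-Y.: A Galerkin approach to the generalized Karush–Kuhn–Tucker conditions for the solution of an elliptic distributed optimal control problem with pointwise state and control constraints. Comput. Methods Appl. Math. (2025). doi:10.1515/cmam-2025-0007
6. Casas, E.: Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim. **24**, 1309–1318 (1986)
7. Deckelnick, K., Hinze, M.: Convergence of a finite element approximation to a state-constrained elliptic control problem. SIAM J. Numer. Anal. **45**, 1937–1953 (2007)
8. Demlow, A., Guzmán, J., Schatz, A.H.: Local energy estimates for the finite element method on sharply varying grids. Math. Comp. **80**, 1–9 (2011)
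9. Dolzmann, G., Müller, S.: Estimates for Green's matrices of elliptic systems by $L^p$ theory. Manuscripta Math. **88**, 261–273 (1995)
10. Erdős, P., Turán, P.: On a problem in the theory of uniform distribution I. Indag. Math. **10**, 370–378 (1948)
11. Hoppe, R.H.W., Kieweg, M.: A posteriori error estimation of finite element approximations of pointwise state constrained distributed control problems. J. Numer. Math. **17**, 219–244 (2009)
12. Koch, H., Rüland, A., Salo, M.: On instability mechanisms for inverse problems. Ars Inven. Anal., Paper No. 7 (2021)
13. Leykekhman, D., Pruitt, M.: On the positivity of discrete harmonic functions and the discrete Harnack inequality for piecewise linear finite elements. Math. Comp. **86**, 1127–1145 (2017)
14. Meyer, C.: Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. Control Cybern. **37**, 51–83 (2008)
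15. Mandache, N.: Exponential instability in an inverse problem for the Schrödinger equation. Inverse Probl. **17**, 1435–1444 (2001)
16. Rösch, A., Siebert, K.G., Steinig, S.: Reliable a posteriori error estimation for state-constrained optimal control. Comput. Optim. Appl. **68**, 121–162 (2017)
17. Rösch, A., Wachsmuth, D.: A-posteriori error estimates for optimal control problems with state and control constraints. Numer. Math. **120**, 733–762 (2012)
18. Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press, Boston (1988)
19. Widman, K.-O.: Hölder continuity of solutions of elliptic systems. Manuscripta Math. **5**, 299–308 (1971)
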